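\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newtheorem*{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[]{Detecting Stable States of Kuramoto Oscillators in Dense Networks: a Complexity Threshold at $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a simple graph on $n$ vertices with adjacency matrix $(a_{ij})$ and minimum degree at least $\mu(n-1)$. Identical Kuramoto oscillators on $G$ follow the gradient of
$$ f(\theta_1,\dots,\theta_n)=\sum_{i,j=1}^n a_{ij}\cos(\theta_i-\theta_j).$$
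Spurious (non-global) local maxima are known to be impossible when $\mu\geq 0.6929\ldots$ We ask whether, below this value, one can efficiently tell from the graph if they are present. For every fixed $\mu>2/3$, a deterministic algorithm finds all spurious local maxima with spectral gap at least $\gamma$, in time polynomial in $n$ and $\log(1/\gamma)$. For every $\mu\leq 2/3$, and even for minimum degree $2n/3+n^{1-\varepsilon}$, it is NP-hard to distinguish graphs having a spurious local maximum with gap at least $n^{-3}$ from graphs having no spurious local maximum at all. In particular, global synchronization of graphs with minimum degree at least $2n/3$ has no efficiently verifiable characterization unless $\mathrm{NP}=\mathrm{coNP}$.
\end{abstract}
\maketitle

\section{Introduction}
Let $G=(V,E)$ be a connected simple graph on $n\geq2$ vertices with adjacency matrix $(a_{ij})$, and consider on $\mathbb{T}^n$ the function
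$$ f(\theta)=\sum_{i,j=1}^n a_{ij}\cos(\theta_i-\theta_j).$$
Its global maxima are the synchronous states, in which all phases agree. We call every other critical point \emph{spurious}. Ling, Xu \& Bandeira \cite{ling} asked how the presence of spurious local maxima depends on the network, and Lu \& Steinerberger \cite{lu} asked which assumptions, beyond density, rule them out. A full answer would be a criterion that can be checked on a given graph. This suggests the following
\begin{quote}
\textbf{Question.} How dense does a network have to be before one can efficiently decide whether it has a spurious stable state?
\end{quote}

The dynamical system behind $f$ is the homogeneous Kuramoto model
$$ \frac{d\theta}{dt}=-\Gamma(\theta),\qquad \Gamma_i(\theta)=\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j),$$
for which $\nabla f=-2\Gamma$. The Jacobian $M(\theta)$ of $\Gamma$ is the matrix of the quadratic form
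$$ Q_\theta(w)=\sum_{\{i,j\}\in E}\cos(\theta_i-\theta_j)(w_i-w_j)^2 .$$
A critical point is \emph{semistable} if $Q_\theta\geq0$. It is \emph{$\gamma$-stable}, for some $\gamma>0$, if $Q_\theta(w)\geq\gamma\|w\|_2^2$ for all $w$ orthogonal to the constant vector $\one$. Every $\gamma$-stable state is a local maximum, and every local maximum is semistable.

Suppose that all degrees are at least $\mu(n-1)$. Spurious local maxima were excluded for $\mu\geq0.9395$ by Taylor \cite{taylor}, for $\mu\geq0.7929$ in \cite{ling}, for $\mu\geq0.7889$ in \cite{lu}, for $\mu\geq 3/4$ by Kassabov, Strogatz \& Townsend \cite{kassabov}, and slightly below $3/4$ by Lepsveridze \& Zhang \cite{lz}. Computer-assisted proofs of O'Keeffe \cite{okeeffe1,okeeffe2} and Huang \cite{huang} have now identified the critical value as $\mu_c=0.6929077\ldots$ Below $\mu_c$ the answer depends on the graph. There are spectral sufficient conditions \cite{abdalla,mcrae} and structural ones \cite{wu,wubrandes}, none of which is necessary. The closest earlier work on our question is by Taylor \cite{taylor2}, who proved NP-hardness when the edges may carry arbitrary weights.

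We show that the answer is governed by a second threshold, $2/3$, which lies strictly below $\mu_c$. Distances between configurations are measured in the maximum norm.

\begin{theorem}\label{thm:easy}
Fix $\mu>2/3$. There is a deterministic algorithm which, given a graph of minimum degree at least $\mu(n-1)$ and a tolerance $\gamma=2^{-b}$ with $b\in\mathbb{N}$, does the following in time polynomial in $n$ and $b$.
\begin{enumerate}
\item[(a)] It outputs a list of configurations. Every spurious $\gamma$-stable state has a rotation within $\gamma/(10n)$ of an entry of the list, and every entry is within $\gamma/(10n)$ of a spurious $\gamma/2$-stable state.
\item[(b)] It either certifies that there is no spurious semistable state, or outputs an approximate one: a configuration $\theta$, not contained in an arc of length $1$, with $\|\Gamma(\theta)\|_2\leq\gamma$ and $M(\theta)\succeq-\gamma\, \mathrm{Id}$.
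\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1$. Among simple graphs of minimum degree at least $2n/3+n^{1-\varepsilon}$, it is NP-hard to distinguish between the following two cases:
\begin{enumerate}
\item[(A)] there is a spurious $n^{-3}$-stable state;
\item[(B)] there is no spurious semistable state.
\end{enumerate}
\end{theorem}

The two statements concern the same problem. The input of $\textsc{Detect}(\mu)$ is a connected graph of minimum degree at least $\mu(n-1)$ together with a number $\gamma=2^{-b}$, written with $b$ binary digits. One has to answer `yes' if there is a spurious $\gamma$-stable state, and `no' if there is no spurious $\gamma/2$-stable state.

\begin{corollary}
$\textsc{Detect}(\mu)$ is solvable in polynomial time for every $\mu>2/3$, and it is NP-hard for every $\mu\leq2/3$.
\end{corollary}

There are thus three regimes. For $\mu\geq\mu_c$ the answer is always `no'. For $2/3<\mu<\mu_c$ both answers occur and can be told apart efficiently. For $\mu\leq2/3$ they cannot be, unless $\mathrm{P}=\mathrm{NP}$. A similar picture is known for perfect matchings in dense hypergraphs \cite{keevash}.

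Theorem \ref{thm:hard} also applies to the exact problem. In case (A), an open set of initial conditions fails to synchronize. In case (B), every local maximum is global and almost every initial condition synchronizes, because the trajectories of an analytic gradient flow on $\mathbb{T}^n$ converge and strict saddles attract a null set (see \cite[Appendix A]{glpr}). Global synchronization is therefore coNP-hard on these graphs, under either of its usual definitions. Unless $\mathrm{NP}=\mathrm{coNP}$, every sufficient condition with polynomial-time verifiable certificates misses some globally synchronizing graph of minimum degree at least $2n/3$.

Theorem \ref{thm:easy} has two limitations. The tolerance can be as small as $2^{-n^{100}}$ at polynomial cost, but it cannot be zero: we do not decide whether a degenerate critical point is a local maximum. Also, the exponent in the running time depends on $\mu$ and is far too large for practical use.

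Both proofs start from the configuration isolated in \cite{lu}, two opposite cones together with outliers. An oscillator is only weakly held in place if its neighbors lie in two opposite cones at right angles to it. Above $2/3$, such cones are too heavy to be stable. We deduce that the semistable states are covered by polynomially many analytic charts of bounded dimension. At $2/3$, the cones can be kept barely stable. The outliers then behave like Ising spins, and stability is decided by the size of the cut that they define.

\section{Proofs}
\subsection{Ingredients}
Write $z_j=e^{\ii\theta_j}$ and $c_{ij}=\cos(\theta_i-\theta_j)$. Let $\av{x}=\frac1n\sum_jx_j$ denote the average of a vector, and let $\sgn\zeta=\zeta/|\zeta|$, with $\sgn0=1$. As in \cite{kassabov}, we set $a_{ii}=1$ from now on. This changes neither $\Gamma$ nor $Q$, and minimum degree $\mu(n-1)$ implies that the rows of $A=(a_{ij})$ sum to at least $\mu n$. We call $(Az)_i$ the \emph{field} at $i$. A configuration is critical exactly when
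$$ g_i:=\frac1n(Az)_i=h_iz_i\qquad\text{with real numbers } h_i,$$
and in that case
\begin{equation}\label{form}
Q(w)=n\sum_ih_iw_i^2-\sum_{i,j}a_{ij}c_{ij}w_iw_j .
\end{equation}
At a semistable state, taking for $w$ the indicator of a vertex shows $1/n\leq h_i\leq1$. In particular, every oscillator points along its field.

We use the standard \emph{half-circle lemma}: a critical point whose phases lie in an open half-circle is synchronous. Indeed, at a vertex of largest phase all terms of $\Gamma_i$ are nonnegative, so its neighbors have the same phase, and $G$ is connected. We also use two published results.

\begin{proposition}[Collins \cite{collins}; see {\cite[Chapter 11]{bpr}}]
Fix $K$. Let $\Sigma\subset\mathbb{R}^K$ be defined by polynomial equations and inequalities with rational coefficients. One can compute a finite subset of $\Sigma$ meeting every connected component, in time polynomial in the number of polynomials, their degrees and the bit size of their coefficients. These points can be approximated to $B$ bits in time that is also polynomial in $B$.
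\end{proposition}

\begin{proposition}[Bui, Chaudhuri, Leighton, Sipser \cite{bui}]
Given a $3$-regular graph $H$ and an integer $c$, it is NP-complete to decide whether the vertices of $H$ can be split into two equal parts with at most $c$ edges between them.
\end{proposition}

The last ingredient recognizes a stable state from an approximation.

\begin{lemma}\label{lem:test}
Let $0<\gamma\leq1$. Call a configuration $\theta$ \emph{certified} if $\|\Gamma(\theta)\|_2\leq\gamma^2/(100n)$ and $Q_\theta(w)\geq\frac34\gamma\|w\|_2^2$ for all $w\perp\one$. Every certified configuration is within $\gamma/(50n)$ of a $\gamma/2$-stable state. On a connected set of certified configurations, this state is the same up to rotation.
\end{lemma}

\begin{proof}
Since $\sum_{i<j}(w_i-w_j)^2\leq n\|w\|_2^2$, we have
\begin{equation}\label{lip}
|Q_\theta(w)-Q_{\theta'}(w)|\leq2n\|\theta-\theta'\|_\infty\|w\|_2^2 .
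\end{equation}
Consider the ball of all $\theta+w$ with $w\perp\one$ and $\|w\|_2\leq\gamma/(8n)$. Throughout this ball the form is at least $\gamma/2$ on $\one^\perp$. Hence
$$ \Gamma(\theta+w)\cdot w\geq\frac\gamma2\|w\|_2^2-\frac{\gamma^2}{100n}\|w\|_2,$$
which is positive when $\|w\|_2>\gamma/(50n)$. The maximum of $f$ on the ball is therefore attained at an interior point with $\|w\|_2\leq\gamma/(50n)$. As $\Gamma\perp\one$ everywhere, this point is critical, and it is $\gamma/2$-stable.

Now let $\theta^*$ be $\gamma/2$-stable, and let $\theta^*+w$ be critical with $\|w\|_\infty<\gamma/(4n)$. Then $\int_0^1Q_{\theta^*+sw}(w)\,ds=0$, and \eqref{lip} forces $w$ to be constant. Distinct rotation orbits of $\gamma/2$-stable states are thus at distance at least $\gamma/(4n)$, which gives the second claim.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:easy}}
We may assume $\mu\leq1$. All constants may depend on $\mu$, and we set
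$$ \kappa=3\mu-2,\qquad L=\frac{20}{\kappa^2},\qquad K=\lceil4L^2\rceil .$$
Apart from connectedness, the density is used only in the first step.

\begin{proof}
\textbf{Step 1: Few Fields are Weak.} We claim that every semistable state satisfies
\begin{equation}\label{harmonic}
\av{1/h}\leq L .
\end{equation}
Let $q_i=\frac1n\sum_ja_{ij}c_{ij}^2$. We first use a weighted version of the test vectors of \cite{ling}. For $x\in\mathbb{R}^n$, insert $w_j=x_j\cos\theta_j$ and $w_j=x_j\sin\theta_j$ into \eqref{form} and add. This gives
$$ \sum_{i,j}a_{ij}c_{ij}^2x_ix_j\leq n\sum_ih_ix_i^2 .$$
The symmetric matrix with entries $a_{ij}c_{ij}^2/(n\sqrt{h_ih_j})$ thus has largest eigenvalue at most $1$. Its entries are nonnegative, so its norm is at most $1$. It maps $\sqrt h$ to $q/\sqrt h$, and therefore
\begin{equation}\label{qh}
\av{q^2/h}\leq\av h\leq1 .
\end{equation}

If $q_v$ is small, then most neighbors of $v$ lie in two opposite cones. Following the idea of \cite{lu}, we turn these cones against each other. Rotate so that $\theta_v=0$, and put
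$$ w_j=a_{vj}\sin\theta_j,\qquad X=\av{w^2}\geq\mu-q_v .$$
Writing the sum over edges as the sum over all pairs minus the sum over non-edges, we get
$$ \frac{Q(w)}{n^2}=\re\Bigl(\av{w^2z}\overline{\av z}\Bigr)-|\av{wz}|^2-\frac1{2n^2}\sum_{i,j}(1-a_{ij})c_{ij}(w_i-w_j)^2 .$$
Here $\av{w^2z}=g_v-\frac1n\sum_ja_{vj}c_{vj}^2z_j$ has modulus at most $h_v+q_v$, and $\im\av{wz}=X$. By $(w_i-w_j)^2\leq2w_i^2+2w_j^2$, the last term has modulus at most $2(1-\mu)X$. Since $Q(w)\geq0$,
$$ h_v+q_v\geq X\bigl(X-2(1-\mu)\bigr).$$
If $q_v<\kappa/4$, then $X\geq2/3$ and $X-2(1-\mu)\geq3\kappa/4$, so that $h_v\geq\kappa/4$. Consequently every vertex satisfies
$$ \frac1{h_v}\leq\frac4\kappa+\frac{16}{\kappa^2}\cdot\frac{q_v^2}{h_v},$$
and \eqref{qh} implies \eqref{harmonic}.\\

\textbf{Step 2: Halving the Error.} One more binary digit of an unknown semistable state costs only a bounded number of guesses. The guesses come from a low-rank approximation, in the spirit of Frieze \& Kannan \cite{frieze}, taken with respect to a weight that is adapted to the current scale.

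\begin{lemma}\label{lem:halve}
There is a constant $J=J(\mu)$ with the following property. Given $y\in\mathbb{Q}[\ii]^n$ and a rational $0<\rho\leq1$, one can compute in polynomial time at most $J$ vectors $y'$ such that every semistable state with $\av{|z-y|}\leq\rho$ satisfies $\av{|z-y'|}\leq\rho/2$ for one of them.
\end{lemma}

To prove this, put
$$ \hat g=\frac{Ay}n,\qquad \hat z_i=\sgn\hat g_i,\qquad r_i=|\hat g_i|+\rho,\qquad \lambda=\av{1/r},\qquad \nu_i=\frac1{n\lambda r_i}.$$
Then $\nu$ is a probability measure on $V$. The operator $(T\varphi)_i=\sum_ja_{ij}\varphi_j\nu_j$ is self-adjoint on $L^2(\nu)$, and the squares of its eigenvalues sum to at most $1$. Let $\beta=1/(1100L^3)$. At most $4/\beta^2$ eigenvalues exceed $\beta/2$ in modulus. If $\|\varphi\|_\infty\leq1$, then $T\varphi$ is within $\beta/2$ of the unit ball in the complex span of the corresponding eigenvectors. A grid in that span gives $J(\mu)$ vectors $\psi$ such that every such $T\varphi$ is within $\beta$ of one of them in $L^2(\nu)$. For each $\psi$ we output
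$$ y'_i=\sgn\tilde g_i,\qquad\text{where}\quad\tilde g=\frac{A\hat z}n+4\rho\lambda\psi .$$

Let $z$ be semistable with $\av{|z-y|}\leq\rho$. Then $|g_i-\hat g_i|\leq\rho$. Hence $h_i\leq r_i\leq h_i+2\rho$, and $\lambda\leq L$ by \eqref{harmonic}. The elementary inequality
\begin{equation}\label{sgn}
|\sgn\zeta-\sgn\zeta'|\leq\frac{2|\zeta-\zeta'|}{\max(|\zeta|,|\zeta'|)}
\end{equation}
and the trivial bound $2$ give $|z_i-\hat z_i|\leq2\rho/\max(\rho,|\hat g_i|)\leq4\rho/r_i$. So $z=\hat z+4\rho\varphi/r$ with $\|\varphi\|_\infty\leq1$, and $g=A\hat z/n+4\rho\lambda T\varphi$. For the appropriate $\psi$,
$$ \av{\frac{|g-\tilde g|}r}=\lambda\|g-\tilde g\|_{L^1(\nu)}\leq4\rho L^2\beta .$$
By \eqref{harmonic}, the vertices with $h_i\leq\rho/(8L)$ form a fraction at most $\rho/8$ of $V$. They contribute at most $\rho/4$ to $\av{|z-y'|}$. All other vertices have $r_i\leq17Lh_i$, so \eqref{sgn} gives $|z_i-y_i'|\leq34L|g_i-\tilde g_i|/r_i$. They contribute at most $136L^3\beta\rho\leq\rho/8$. Altogether $\av{|z-y'|}\leq3\rho/8$.

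The remaining $\rho/8$ allows us to work with an approximate spectral decomposition of $T$, and to round $\tilde g$ and $y'$ to rational vectors with $O(\log(2/\rho))$ bits per entry. This proves Lemma \ref{lem:halve}.

We now set
$$ \sigma=\frac{n^{-K}}4,\qquad \Lambda=\frac{10n^2}\sigma,\qquad R=\Lambda^{-2}.$$
Start with $y=0$ and $\rho=1$, and apply the lemma to every vector produced until $\rho\leq R/(8n)$. This takes $O(\log n)$ rounds and yields $J^{O(\log n)}=n^{O(1)}$ vectors. Since $\|z-y\|_\infty\leq n\av{|z-y|}$, taking arguments and rounding gives polynomially many rational configurations $\theta^0$, the \emph{centers}, such that every semistable state is within $R/2$ of a center.\\

\textbf{Step 3: Pinning Boundedly Many Oscillators.} Let $\theta$ be semistable. We claim that there is a set $I$ of $\min(K,n)$ vertices such that the principal submatrix of $M=M(\theta)$ on $U=V\setminus I$ satisfies
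\begin{equation}\label{pinned}
M_{UU}\succeq2\sigma\,\mathrm{Id}.
\end{equation}
For $n\leq K$ there is nothing to prove. Otherwise, consider the matrix with entries $a_{ij}c_{ij}/(n\sqrt{h_ih_j})$. By \eqref{harmonic}, the squares of its entries sum to at most $L^2$, so at most $K$ of its eigenvalues exceed $1/2$. By \eqref{form}, we then have
$$ Q(w)\geq\frac n2\sum_ih_iw_i^2\geq\frac12\|w\|_2^2$$
on a subspace of codimension at most $K$. The eigenvalues $0\leq\lambda_1\leq\dots\leq\lambda_n$ of $M$ therefore satisfy $\lambda_{K+1}\geq1/2$.

The principal minors of order $n-K$ sum to the elementary symmetric polynomial of that order in the $\lambda_j$. Hence some $U$ has $\det M_{UU}\geq n^{-K}\lambda_{K+1}\cdots\lambda_n$. By interlacing, the $j$-th eigenvalue of $M_{UU}$ is at most $\lambda_{K+j}$. Its smallest eigenvalue is thus at least $n^{-K}\lambda_{K+1}$, which proves \eqref{pinned}.

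Call a pair $(\theta^0,I)$, consisting of a center and a set of $\min(K,n)$ vertices, \emph{admissible} if the phases of $\theta^0$ do not fit into an arc of length $2$ and
$$ \|\Gamma(\theta^0)\|_\infty\leq2nR,\qquad M(\theta^0)_{UU}\succeq\sigma\,\mathrm{Id}.$$
Suppose that a spurious semistable state is within $R/2$ of $\theta^0$, and that $I$ is its pinned set. By the half-circle lemma, \eqref{lip} and \eqref{pinned}, these three conditions hold with the better constants $3$, $nR$ and $3\sigma/2$. So we can compute, in polynomial time, a family of admissible pairs that contains such a pair for every spurious semistable state.\\

\textbf{Step 4: Analytic Charts.} Fix an admissible pair. For complex $\theta$ with $\|\theta-\theta^0\|_\infty\leq1/4$, the sines and cosines of all phase differences are bounded by $\cosh(1/2)<5/4$. In the operator norm induced by $\|\cdot\|_\infty$, this gives
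$$ \|M(\theta)\|\leq3n,\qquad\|M(\theta)-M(\theta^0)\|\leq5n\|\theta-\theta^0\|_\infty .$$
The matrix $M_0=M(\theta^0)_{UU}$ satisfies $\|M_0^{-1}\|\leq n/\sigma$. For $x\in\mathbb{C}^I$ with $\|x\|_\infty\leq R$, consider the map
$$ y\longmapsto y-M_0^{-1}\,\Gamma_U\bigl(\theta^0+(x,y)\bigr)\qquad\text{on}\quad\{y\in\mathbb{C}^U:\|y\|_\infty\leq1/\Lambda\}.$$
Its Lipschitz constant is at most $(n/\sigma)\cdot5n/\Lambda=1/2$. It moves the origin by at most $(n/\sigma)\cdot5nR=1/(2\Lambda)$. It is thus a contraction of this polydisc and has a unique fixed point $y(x)$. As a uniform limit of iterates, $y(x)$ is holomorphic in $x$ and real for real $x$. Put $\theta(x)=\theta^0+(x,y(x))$; if $U$ is empty, simply put $\theta(x)=\theta^0+x$. By uniqueness, every critical point within $R/2$ of $\theta^0$ equals $\theta(x)$ for some $x$ in the real cube $\mathcal{C}=[-R/2,R/2]^I$.

Let $\phi(x)$ be an entry of $\Gamma(\theta(x))$ or of $M(\theta(x))$. It is bounded by $3n$ on the polydisc of radius $R$, so its Taylor coefficients satisfy $|\phi_m|\leq3nR^{-|m|}$. Interpolate $\phi$ by a polynomial of degree less than $D$ in each variable, on the grid
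$$ \{x\in\mathbb{C}^I:x_j^D=(R/2)^D\text{ for all }j\in I\}.$$
Interpolation reproduces the monomials whose exponents are all less than $D$. It replaces any other monomial by one with the same maximum modulus on the polydisc of radius $R/2$. The error on $\mathcal{C}$ is therefore at most
$$ 6n\sum_{m:\ \max_jm_j\geq D}2^{-|m|}\leq6nK2^{K-D}.$$
The interpolant has real coefficients, by conjugation symmetry.

The grid has at most $D^K$ points. At each of them, $O(B+\log n)$ iterations of the contraction, carried out with $O(B+\log n)$ bits, compute $\phi$ to $B$ bits. The coefficients of the interpolant in the variable $2x/R$ are then a discrete Fourier transform of these values. Taking $D$ and $B$ of order $b+\log n$, we obtain in polynomial time a vector $\tilde\Gamma(x)$ and a symmetric matrix $\tilde M(x)$ of rational polynomials that approximate $\Gamma(\theta(x))$ and $M(\theta(x))$ on $\mathcal{C}$, with error at most $\gamma^2/(400n^2)$ in each entry.\\

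\textbf{Conclusion.} For each pair in our family, consider
$$ \Sigma=\Bigl\{x\in\mathcal{C}:\ \|\tilde\Gamma(x)\|_2\leq\frac{\gamma^2}{200n},\quad\tilde M(x)+\one\one^T\succ\frac{7\gamma}8\,\mathrm{Id}\Bigr\}.$$
Positive definiteness is expressed by $n$ leading principal minors. These are polynomials of degree at most $nKD$ in at most $K$ variables, and they can be computed in polynomial time by interpolation. We can therefore find a point $x$ in every connected component of $\Sigma$. We output $\theta(x)$, rounded to accuracy $\gamma/(50n)$.

If $x\in\Sigma$, then $\theta(x)$ is certified in the sense of Lemma \ref{lem:test}. The nearby $\gamma/2$-stable state is spurious, because $\theta^0$ does not fit into an arc of length $2$. Conversely, a spurious $\gamma$-stable state equals $\theta(x)$ for one of our pairs and some $x\in\mathcal{C}$, and this $x$ lies in $\Sigma$. By Lemma \ref{lem:test}, the output belonging to its component approximates a rotation of that state. This proves (a).

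For (b), use instead the sets of $x\in\mathcal{C}$ with $\|\tilde\Gamma(x)\|_2\leq\gamma/2$ and $\tilde M(x)\succ-(\gamma/2)\,\mathrm{Id}$. If they are all empty, there is no spurious semistable state. Otherwise a sufficiently accurate rounding of $\theta(x)$, for a point $x$ in one of them, is the required configuration.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:hard}}
The graphs below have spurious equilibria close to the four corners of a square. Degenerate states of this shape appear in \cite{townsend,kassabov}, and O'Keeffe \cite{okeeffe1} stabilizes them by slightly splitting the clusters. We tune such a splitting so that it succeeds exactly when the state encodes a small bisection.

\begin{proof}
\textbf{Step 1: The Graph.} Let $H$ be a $3$-regular graph on $\{1,\dots,k\}$, and let $0\leq c\leq3k/2$. The number $k$ is even, and we may assume that it is large. A \emph{bisection} is a vector $s\in\{-1,1\}^k$ with $\sum_as_a=0$.

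Let $H'$ be the regular multigraph consisting of $H$ and $A_0$ copies of the complete graph on the same vertices, with $A_0$ to be chosen. For a bisection $s$, let $m=m(s)$ be the number of edges $ab$ of $H'$ with $s_a=s_b$, and let $d_a$ be the number of these edges at $a$. Then $\sum_ad_a=2m$, and any two of the $d_a$ differ by at most $3$. The bisection cuts at most $c$ edges of $H$ if and only if
$$ m(s)\geq m_*:=A_0\Bigl(\frac{k^2}4-\frac k2\Bigr)+\frac{3k}2-c .$$
Define
$$ \Phi(x)=kx^3-\frac{k(x+1)}4,$$
and let $A_0$ be the largest integer for which $m_*\leq\Phi(k)$. Then $H'$ has $O(k^4)$ edges, and $m(s)=(1+o(1))k^4$ for every bisection.

Let $t=k^{C_0}$, where $C_0$ is a large integer depending only on $\varepsilon$. Let $N$ be the largest integer with $\Phi(N/t)\leq m_*-1/2$, and put $\ell=N/t$. On $[k-1,k]$ we have $(3-o(1))k^3\leq\Phi'\leq3k^3$. Hence
\begin{equation}\label{tuning}
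m_*-\frac34\leq\Phi(\ell)\leq m_*-\frac12 .
\end{equation}
By the choice of $A_0$ it follows that $1/2\leq\Phi(k)-\Phi(\ell)\leq k^2/4$, and so
\begin{equation}\label{ell}
\frac1{6k^3}\leq k-\ell\leq\frac1{11k}.
\end{equation}

Take two cliques $P,P'$ of size $N$ and $k$ cliques $W_1,\dots,W_k$ of size $t$, all disjoint. Join every vertex of $P\cup P'$ to every vertex of $W=\bigcup_aW_a$. We obtain $G$ by deleting the following edges. All vertices named here are distinct, and we call them \emph{marked}.
\begin{enumerate}
\item For each edge $e=ab$ of $H'$, choose $p_e\in P$, $p_e'\in P'$, $v_{e,a}\in W_a$ and $v_{e,b}\in W_b$. Delete the four edges between $\{p_e,p_e'\}$ and $\{v_{e,a},v_{e,b}\}$.
\item For each vertex $a$ of $H'$, choose $p_a\in P$, $p_a'\in P'$ and $v_a,v_a'\in W_a$. Delete the edges $p_av_a$ and $p_a'v_a'$.
\end{enumerate}
The graph $G$ has $n=2N+kt$ vertices and can be built in polynomial time. Each vertex loses at most two edges. By \eqref{ell}, the minimum degree is at least
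$$ \min(N+kt,\,2N+t)-3=\frac{2n}3+\frac{(k-\ell)t}3-3\geq\frac{2n}3+\frac n{54k^4}-3 .$$
This exceeds $2n/3+n^{1-\varepsilon}$ if $C_0>5/\varepsilon$ and $k$ is large.

We write $O^*(x)$ for a quantity bounded by $k^Cx$, where $C$ is an absolute constant that does not depend on $C_0$. There are $O^*(1)$ marked vertices, and $1/t=O^*(1/N)$. By taking $C_0$ large, we make each of the finitely many terms $O^*(1/N)$ below tend to zero as $k\to\infty$.

For a configuration $z$, let $Z_P$, $Z_{P'}$ and $Z_a$ be the sums of the $z_j$ over $P$, $P'$ and $W_a$. Put $F=Z_P+Z_{P'}$ and $Y=\sum_aZ_a$. The field at a vertex $j$ of one of these cliques $C$ is
\begin{equation}\label{field}
(Az)_j=Z_C+E_C-\sum_{j':\ jj'\text{ deleted}}z_{j'},\qquad E_C=\begin{cases}Y&\text{if }C=P,P',\\ F&\text{if }C=W_a.\end{cases}
\end{equation}
We denote by $n_j\in\{N,t\}$ the size of the clique containing $j$.\\

\textbf{Step 2: The Hessian near a Square.}
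\begin{definition}
Let $s$ be a bisection. A critical point has \emph{type $s$} if every oscillator points along its field, $Z_P$ is real, and
\begin{gather*}
Z_P=N+O^*(1),\qquad\im Z_a=s_at+O^*(1),\\
|F|+|Y|+|\re Z_a|=O^*(1/N)\qquad\text{for all }a.
\end{gather*}
\end{definition}

We compute $Q$ at such a point. By \eqref{field}, the number $z_j$ is within $O^*(1/N)$ of $1$ on $P$, of $-1$ on $P'$, and of $\ii s_a$ on $W_a$. Inserting this into \eqref{field} once more gives
\begin{equation}\label{tilt}
\im z_j=\frac{\tau_j}N+O^*(N^{-2})\ \text{ on }P\cup P',\qquad\re z_j=\frac{\tau_j}t+O^*(N^{-2})\ \text{ on }W,
\end{equation}
where
$$ \tau_{p_e}=\tau_{p'_e}=-(s_a+s_b)\ \text{ for }e=ab,\qquad\tau_{p_a}=\tau_{p_a'}=-s_a,\qquad\tau_{v_a}=-1,\qquad\tau_{v_a'}=1,$$
and $\tau_j=0$ at all other vertices. In particular,
\begin{equation}\label{tausum}
\sum_{j\in P\cup P'}\tau_j^2=8m+2k,\qquad\sum_{j\in W}\tau_j^2=2k .
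\end{equation}
From \eqref{tilt} we can read off the cosines across the deleted edges, up to errors $O^*(N^{-2})$. The four edges belonging to $e=ab$ have cosine $-2/N$ if $s_a=s_b$, and cosine $0$ otherwise. The edges $p_av_a$ and $p_a'v_a'$ have cosine $-1/t-1/N=-(\ell+1)/N$.

Let $\omega\in\mathbb{R}^n$ be equal to $\alpha$ on $P$, to $-\alpha$ on $P'$, and to $\omega_a$ on $W_a$. Put
$$ |\omega|^2=\alpha^2+\sum_a\omega_a^2,\qquad S=\sum_as_a\omega_a .$$
Summing over all pairs between $P\cup P'$ and $W$, and subtracting the deleted ones, we obtain
\begin{equation}\label{rigid}
Q(\omega)=\Delta(\omega)+\frac2N\sum_a(2d_a+\ell+1)(\omega_a^2+\alpha^2)+O^*(N^{-2}|\omega|^2),
\end{equation}
where
$$ \Delta(\omega)=\sum_a\Bigl[\re(\overline{Z_a}Z_P)(\omega_a-\alpha)^2+\re(\overline{Z_a}Z_{P'})(\omega_a+\alpha)^2\Bigr].$$

Next we compute $(M\omega)_j$. For $j\in P\cup P'$, \eqref{tilt} gives $\re(\bar z_jZ_a)=\tau_js_a/\ell+O^*(1/N)$. For $j\in W$, it gives $\re(\bar z_jZ_P)=\ell\tau_j+O^*(1/N)$ and $\re(\bar z_jZ_{P'})=-\ell\tau_j+O^*(1/N)$. Edges inside a clique do not contribute to $M\omega$, and the deleted edges change it by $O^*(|\omega|/N)$. Using $\sum_as_a=0$, we find
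\begin{equation}\label{cross}
(M\omega)_j=-n_j\xi_j^*+O^*(|\omega|/N),\qquad\text{where}\quad\xi_j^*=\begin{cases}\tau_jS/(\ell N)&\text{if }j\in P\cup P',\\ 2\ell\tau_j\alpha/t&\text{if }j\in W.\end{cases}
\end{equation}
The vector $\xi^*$ is supported on the marked vertices, and $\|\xi^*\|_2=O^*(|\omega|/N)$. By \eqref{tausum},
\begin{equation}\label{loss}
\sum_jn_j(\xi_j^*)^2=\frac2N\Bigl(\frac{4m+k}{\ell^2}S^2+4k\ell^3\alpha^2\Bigr).
\end{equation}

Finally, let $\xi$ be any vector supported on the marked vertices. The field at $j$ has modulus $n_j+O^*(1)$, so \eqref{form} gives $Q(\xi)=\sum_jn_j\xi_j^2+O^*(\|\xi\|_2^2)$. We insert this, \eqref{rigid} and \eqref{cross} into $Q(\omega+\xi)=Q(\omega)+2\,\xi\cdot M\omega+Q(\xi)$, and complete the square using \eqref{loss}. The result is
\begin{equation}\label{expansion}
\begin{aligned}
Q(\omega+\xi)={}&\Delta(\omega)+\frac2NB_s(\omega)+\sum_jn_j(\xi_j-\xi_j^*)^2\\
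&+O^*\bigl(N^{-2}|\omega|^2+\|\xi-\xi^*\|_2^2\bigr),
\end{aligned}
\end{equation}
where
\begin{equation}\label{B}
B_s(\omega)=\sum_a(2d_a+\ell+1)\omega_a^2-\frac{4m+k}{\ell^2}S^2+4\bigl(m-\Phi(\ell)\bigr)\alpha^2 .
\end{equation}
By \eqref{tuning}, the coefficient of $\alpha^2$ is positive exactly when $m(s)\geq m_*$.\\

\textbf{Step 3: A Spurious State Gives a Small Bisection.} Let $\theta$ be any spurious semistable state of $G$. The unmarked vertices of a clique $C$ have the same field, hence the same phase. Therefore $|Z_C|=|C|+O^*(1)\geq t/2$. Let $\delta=O^*(1)$ be the number of deleted edges, and consider
$$ \lambda_C=\sum_{j\in C,\ j'\notin C}a_{jj'}\bar z_jz_{j'}.$$
This number is real, as one sees by summing $\Gamma_j=0$ over $j\in C$. It thus equals $Q(\one_C)$, and we have
\begin{equation}\label{lambda}
\lambda_C\geq0,\qquad|\overline{Z_C}E_C-\lambda_C|\leq\delta .
\end{equation}
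In particular, if $|E_C|\geq1000\delta/t$, then the angle between $Z_C$ and $E_C$ is less than $0.01$.

Suppose that $|F|\geq1000\delta/t$. Then all $Z_a$, and hence $Y$, are within angle $0.01$ of $F$, and $|Y|\geq t/2$. It follows that $Z_P$ and $Z_{P'}$ are within angle $0.02$ of $F$. By \eqref{field}, every field is within angle $0.1$ of $F$, and so is every oscillator. This contradicts the half-circle lemma. If instead $|Y|\geq1000\delta/t$, then $Z_P$ and $Z_{P'}$ are within angle $0.01$ of $Y$. This gives $|F|\geq t/2$, which we have just excluded. We conclude that $|F|+|Y|=O^*(1/N)$.

By \eqref{lambda}, we now have $Q(\one_C)=O^*(1)$ for each of the cliques. Since $M\succeq0$, the Cauchy--Schwarz inequality gives $\one_P\cdot M\one_{W_a}=O^*(1)$, that is, $\re(\overline{Z_P}Z_a)=O^*(1)$. Rotate so that $Z_P>0$. Then $\re Z_a=O^*(1/N)$, and hence $\im Z_a=s_at+O^*(1)$ for some signs $s_a$. The bound on $Y$ shows that the integer $\sum_as_a$ is $O^*(1/N)$, so it vanishes. Thus $s$ is a bisection and $\theta$ has type $s$.

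Apply \eqref{expansion} with $\alpha=1$, all $\omega_a=0$, and $\xi=\xi^*$. Then $\Delta(\omega)=\re(\overline YF)=O^*(N^{-2})$, and so
$$ 0\leq Q(\omega+\xi^*)=\frac8N\bigl(m(s)-\Phi(\ell)\bigr)+O^*(N^{-2}).$$
Together with \eqref{tuning}, this gives $m(s)>m_*-1$. Hence $s$ cuts at most $c$ edges of $H$.\\

\textbf{Step 4: A Small Bisection Gives a Stable State.} Let $s$ be a bisection with $m(s)\geq m_*$. For an edge $e=ab$ of $H'$, put $s_e=(s_a+s_b)/2\in\{-1,0,1\}$. Since $H'$ is regular, $\sum_es_e=0$. For three small angles $u_1,u_2,u_3$, set
$$ z_{p_e}=\exp(-\ii s_eu_1),\qquad z_{p_a}=\exp(-\ii s_au_2),\qquad z_{v_a}=\ii s_a\exp(\ii s_au_3).$$
Place $p_e'$, $p_a'$ and $v_a'$ at the images of these points under the reflection $\zeta\mapsto-\bar\zeta$. Place all other vertices of $P$, $P'$ and $W_a$ at $1$, $-1$ and $\ii s_a$, respectively. Then $Z_P=-Z_{P'}=X_1$ and $Z_a=\ii s_aX_2$, where
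$$ X_1=N-m(1-\cos u_1)-k(1-\cos u_2),\qquad X_2=t-2(1-\cos u_3).$$
In particular $F=Y=0$ and $\Delta\equiv0$.

By \eqref{field}, the field is parallel to $z_j$ at the unmarked vertices, at the vertices $v_{e,a}$, and at $p_e,p_e'$ when $s_e=0$. At the other $p_e$, at $p_a$ and at $v_a$, and likewise at their mirror images, it is parallel to $z_j$ provided that
$$ X_1\sin u_1=2\cos u_1,\qquad X_1\sin u_2=\cos(u_2+u_3),\qquad X_2\sin u_3=\cos(u_2+u_3).$$
The continuous map
$$ (u_1,u_2,u_3)\longmapsto\Bigl(\arcsin\frac{2\cos u_1}{X_1},\ \arcsin\frac{\cos(u_2+u_3)}{X_1},\ \arcsin\frac{\cos(u_2+u_3)}{X_2}\Bigr)$$
sends the cube $[0,4/t]^3$ into itself. By Brouwer's theorem it has a fixed point. This gives an exact spurious critical point, and it has type $s$.

We bound \eqref{B} from below. The coefficient of $\alpha^2$ is at least $2$, by \eqref{tuning}. Moreover $2d_a+1\geq(4m+k)/k-6$ and $S^2\leq k\sum_a\omega_a^2$. The remaining terms of \eqref{B} are therefore at least $\sum_a\omega_a^2$ times
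$$ \ell-6-\frac{4m+k}k\Bigl(\frac{k^2}{\ell^2}-1\Bigr)\geq\ell-6-(4+o(1))k^3\cdot\frac2{11k^2}\geq\frac k4,$$
where we used \eqref{ell}. Hence $B_s(\omega)\geq2|\omega|^2$.

After adding a constant, any $w\in\mathbb{R}^n$ can be written as $\omega+\xi+\chi$. Here $\omega$ and $\xi$ are as in Step 2, while $\chi$ is supported on the unmarked vertices and sums to zero on each clique. The unmarked vertices of a clique have identical rows in $A$ and identical phases. By \eqref{form}, it follows that $M\chi=|Z_C|\chi$ on each clique $C$. Thus $Q(w)=Q(\omega+\xi)+Q(\chi)$, and \eqref{expansion} yields
$$ Q(w)\geq\frac{|\omega|^2}N+\frac t2\|\xi-\xi^*\|_2^2+\frac t2\|\chi\|_2^2 .$$
Since $\|\omega+\xi^*\|_2^2\leq2n|\omega|^2$, the right-hand side is at least $\|w\|_2^2/(6nN)\geq n^{-3}\|w\|_2^2$. Adding a constant to a vector orthogonal to $\one$ leaves $Q$ unchanged and does not decrease the norm. The state is therefore $n^{-3}$-stable.\\

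\textbf{Conclusion.} If $H$ has a bisection cutting at most $c$ edges, then $G$ is in case (A) by Step 4. If it has none, then $G$ is in case (B) by Step 3. The theorem follows from the NP-completeness of bisection in $3$-regular graphs.
\end{proof}

The Corollary is now immediate. For $\mu>2/3$, answer `yes' exactly when the list in Theorem \ref{thm:easy}(a) is nonempty. For $\mu\leq2/3$, use the graphs of Theorem \ref{thm:hard} with $b=\lceil3\log_2n\rceil$.

\end{document}
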